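# Stable Learning Cycles in Games with Ordinal Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game with complementarities, a higher action by one player makes higher actions more attractive to the other. Whether fictitious play always converges in such games has been open since the work of Krishna (1992). We first construct an open set of $5\times5$ log-supermodular games with a cycle that traps every approximately best-responding process started near it. In these games, fictitious play, follow-the-regularized-leader, Hedge and Exp3 can stay away from every Nash equilibrium, both in time average and in last iterate. We then show that this size is the smallest possible: alternating fictitious play converges in every nondegenerate single-crossing game in which one player has at most four actions. A second example shows that the same threshold is exact for supermodular games.

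## 1 Introduction

Learning algorithms increasingly interact with one another, for example when competing sellers automate their prices. Many such interactions have complementarities. The cardinal form of this property is *supermodularity*. Applications often provide only the ordinal form, *single crossing* (Milgrom and Shannon, 1994). Several standard pricing models are supermodular only after taking logarithms (Milgrom and Roberts, 1990), and supermodular profits need not give risk-averse players supermodular utilities.

The classical theory barely distinguishes the two forms. Both give pure equilibria and monotone best responses to pure actions, and the known convergence theorems for fictitious play (FP) have ordinal versions. We therefore ask: *do complementarities force standard learning rules to reach equilibrium, at least for typical payoffs and initial conditions?*

The paper makes three contributions. **1)** In Section 3 we construct an attracting cycle far from equilibrium. It traps approximate best responses on an open set of $5\times5$ log-supermodular games, and also in supermodular games played by risk-averse players. **2)** In Section 3.1 we deduce that FP and standard no-regret algorithms fail in these games, including under bandit feedback. **3)** In Section 4 we determine all sizes $n\times m$ at which complementarities guarantee convergence of alternating FP and of regular continuous-time FP. The condition is $\min(n,m)\le4$.

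**Related Work.** The closest work is by Berger (2007a, 2008). Krishna (1992) proved that FP converges in supermodular games with diminishing returns, under a tie-breaking rule, and Hahn (1999) treated $3\times3$ supermodular games. Berger extended the diminishing-returns result to nondegenerate single-crossing games. For continuous-time FP he also settled the sizes $3\times m$ and $4\times4$ without diminishing returns. Hahn (2008) claimed convergence for general games with strategic complementarities, but Berger (2009) showed that the proof is flawed and recorded the question as open.

Stochastic FP was studied in strictly supermodular games by Hofbauer and Sandholm (2002). Benaïm and Faure (2012) proved that its logit version converges almost surely in these games. Our Theorem 2 shows that this result does not extend to log-supermodular games. Milgrom and Roberts (1990) confine adaptive learning between the extreme equilibria, which gives convergence when the equilibrium is unique. Bichler et al. (2024) obtain related guarantees for mean-based algorithms in pricing games. Our games have several equilibria, so these results do not exclude cycles.

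In games without complementarities, stable FP cycles go back to Shapley (1964). See also Gaunersdorfer and Hofbauer (1995) and, for multiplicative weights, Daskalakis et al. (2010). We use two tools from this literature: linear return maps (Krishna and Sjöström, 1998), and the view of learning algorithms as perturbed best-response dynamics (Benaïm et al., 2005; Hofbauer et al., 2009). Our convergence proof starts from the improvement principle of Monderer and Sela (1997), which Berger (2007b) applied to alternating FP.

## 2 Problem Formulation

Player 1 chooses $i\in\{1,\dots,n\}$ and player 2 chooses $j\in\{1,\dots,m\}$. They receive $A_{ij}$ and $B_{ji}$, so the rows of each matrix are its owner's actions. A matrix $A$ is

- *nondegenerate* if every column has distinct entries;
- *(strictly) supermodular* if $A_{i+1,j}-A_{ij}$ is nondecreasing (strictly increasing) in $j$;
- *log-supermodular* if its entries are positive and $(\log A_{ij})$ is supermodular.

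A nondegenerate matrix is *single crossing* if, for $i<i'$ and $j<j'$, the inequality $A_{i'j}>A_{ij}$ implies $A_{i'j'}>A_{ij'}$. A game has one of these properties if both of its matrices do.

Let $\mathcal Z=\Delta_n\times\Delta_m$. For mixed actions $\sigma=(p,q)\in\mathcal Z$ and beliefs $z=(x,y)\in\mathcal Z$, define

$$g(\sigma,z)=\max_i(Ay)_i-p^\top Ay+\max_j(Bx)_j-q^\top Bx,\qquad N(z)=g(z,z).$$

Thus $g(\sigma,z)=0$ when $\sigma$ is a best response to $z$. The *Nash gap* $N$ vanishes exactly at Nash equilibria.

**Definition 1.** A *path* consists of a mass $t_0>0$, an initial belief $z_0\in\mathcal Z$, and a measurable map $\sigma:[t_0,\infty)\to\mathcal Z$. Its *weights* and *beliefs* are

$$(X(t),Y(t))=t_0z_0+\int_{t_0}^t\sigma(s)\,ds,\qquad z(t)=\frac{(X(t),Y(t))}{t}.$$

The players' *scores* are $AY(t)$ and $BX(t)$. The path is *$\epsilon$-myopic* if $\int_{t_0}^t g(\sigma(s),z(s))\,ds\le\epsilon t$ for all $t\ge t_0$.

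*Continuous-time FP* is a $0$-myopic path. It is *regular* if the actions are pure, switch finitely often in bounded time, and never switch at the same instant.

In discrete time, round $k\ge1$ occupies $[t_k,t_k+1)$, where $t_k=t_0+k-1$. In *simultaneous FP*, both players choose pure best responses to $z(t_k)$. In *alternating FP*, the original process of Brown (1951), player 2 instead responds to $X(t_k+1)$.

**Problem 1.** For which $(n,m)$ does FP satisfy $N(z(t))\to0$ in every nondegenerate $n\times m$ game with complementarities? When it fails, is convergence restored by perturbing the payoffs, the initial conditions, or the learning rule?

### 2.1 Properties of Complementarities and of the Gap

**Property 1.** Applying a strictly increasing function to all payoffs of a nondegenerate supermodular game gives a single-crossing game. In particular, nondegenerate log-supermodular games are single crossing.

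**Property 2.** Adding a constant to a column of $A$ or $B$ leaves $g$ unchanged. Multiplying both matrices by $\delta>0$ multiplies $g$ by $\delta$. Changing every payoff by at most $\xi$ changes $g$ by at most $4\xi$.

### 2.2 A Family of Games

**Definition 2.** Define the column vectors

$$\begin{aligned}L&=(0,-2,-22,-23,-29),&M&=(0,-2,2,-1,1),\\ H&=(0,16,140,91,127),&G&=(0,1,5,72,73).\end{aligned}$$

For $K>0$, consider the symmetric game $A=B=A_K$, where

$$A_K=\Big[\;31K\,L\;\Big|\;31M\;\Big|\;M\;\Big|\;KH\;\Big|\;\tfrac{31K}{3}\,G\;\Big].$$

This matrix is a supermodular matrix with rescaled columns. Indeed, $A_K=D\operatorname{diag}(w)$ for a positive vector $w$, where $D=[\,60L\,|\,17M\,|\,17M\,|\,H\,|\,40G\,]$. The differences of consecutive rows of $D$ are

$$\begin{pmatrix}-120&-34&-34&16&40\\-1200&68&68&124&160\\-60&-51&-51&-49&2680\\-360&34&34&36&40\end{pmatrix},\tag{1}$$

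and each row of (1) is nondecreasing.

The game has the strict equilibria $(1,1)$, $(3,3)$ and $(5,5)$. It also has the following cycle, in which every switch strictly benefits the player who makes it:

$$\begin{aligned}&(4,3)\to(1,3)\to(1,2)\to(5,2)\to(3,2)\\ \to\;&(3,4)\to(3,1)\to(2,1)\to(2,5)\to(2,3)\to(4,3).\end{aligned}\tag{2}$$

The players take turns making a high–low–high excursion $4,1,5$, while the opponent stays in the middle.

## 3 An Attracting Cycle

We first show that continuous-time FP follows (2) in a stable manner. The proof is in Appendix A.

**Proposition 1.** *For all sufficiently large $K$, continuous-time FP in the game $(A_K,A_K)$ has a path that repeats (2) forever. Its beliefs trace a closed polygon $\Gamma\subset\mathcal Z$ with the following properties.*

1. *Neither a point of $\Gamma$ nor a best response to a point of $\Gamma$ is a Nash equilibrium.*
2. *For every $\rho>0$ there are $r>0$ and $\Lambda>1$ such that every $0$-myopic path on $[1,\Lambda]$ that starts within distance $r$ of $\Gamma$ stays within $\rho/2$ of $\Gamma$ and ends within $r/2$ of it.*

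Stability comes from the different scales of columns 2 and 3. When the opponent switches from 3 to 2, the scores of the player making the excursion move 31 times faster. Her spell at the low action therefore ends soon after it has offset her preceding spell at a high action. This creates negative feedback in a game whose ordinal incentives are all reinforcing.

Our main result transfers the cycle to approximate best responses and to open sets of games. The proof is in Appendix B.

**Theorem 1.** *Let $\psi$ be a $C^1$ function on an open interval such that $\psi'$ has range $(0,\infty)$. There exist a nonempty open set $\mathcal U$ of $5\times5$ games, a nonempty open set $O\subset\mathcal Z$, and constants $0<\epsilon<c$ with the following properties.*

1. *Every game in $\mathcal U$ is obtained by applying $\psi$ to the payoffs of a nondegenerate, strictly supermodular game.*
2. *In every game in $\mathcal U$, every $\epsilon$-myopic path with $z_0\in O$ satisfies, for all $t\ge t_0$,*

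$$N(z(t))\ge c,\qquad\text{and}\qquad N(\sigma)\ge c\ \text{ whenever }\ g(\sigma,z(t))\le\epsilon.$$

**Remark 1.** The choice $\psi=\exp$ gives log-supermodular games. The choices $\psi(v)=\log v$, $\sqrt v$ and $-e^{-v}$ give risk-averse players with supermodular monetary payoffs. All of these games are single crossing by Property 1.

### 3.1 Consequences for Learning Algorithms

Follow-the-regularized-leader (FTRL) plays a maximizer of $\langle p,\widehat S_k\rangle-h(p)/\eta_k$ in round $k$. Here $h$ is continuous on the simplex, and $\widehat S_k$ is an initial score plus the sum of the past payoff vectors. The optimistic version counts the latest payoff vector twice.

Hedge is FTRL with negative entropy. Logit FP with temperature $\nu$ is Hedge with sampled actions and $\eta_k=1/(\nu(k-1))$ for $k\ge2$.

Exp3 (Auer et al., 2002) mixes Hedge with uniform exploration of weight $k^{-b}$, where $0<b<1$. It updates only the score of the action drawn, adding the payoff divided by the probability of that action.

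We say that a run *fails* if the Nash gaps of its mixed actions and of its empirical frequencies both have lower limit at least $c$.

**Theorem 2.** *Fix a game from Theorem 1 with $\psi=\exp$, and positive learning rates with $k\eta_k\to\infty$.*

1. *Continuous-time, simultaneous and alternating FP fail from every $z_0\in O$, for all sufficiently large $t_0$ and every tie-breaking rule.*
2. *FTRL and optimistic FTRL with expected-payoff feedback fail from a nonempty open set of initial scores.*
3. *Hedge with sampled actions, started from zero scores, fails with positive probability. The same holds for logit FP at every sufficiently small temperature.*
4. *Exp3, started from zero scores, fails with positive probability.*

The proof is in Appendix C.

**Remark 2.** A logit equilibrium has Nash gap at most $2\nu\log5$. For small $\nu$, a failing run of logit FP therefore also stays away from all logit equilibria.

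**Remark 3.** FP can also fail from uniform initial weights. Take failing weights $(X_0,Y_0)$ with all entries above 1, and place a copy of each action directly after it. Halve a player's payoffs when she plays a copy. Multiply player 1's payoffs against the copy of $j$ by $Y_{0,j}-1$, and player 2's payoffs against the copy of $i$ by $X_{0,i}-1$.

Rescaling rows and columns preserves log-supermodularity. In the resulting $10\times10$ game, FP from unit weights never plays a copy and reproduces the failing run.

## 4 The Exact Size Threshold

We next show that a cycle needs five actions for each player.

**Theorem 3.** *In a nondegenerate single-crossing game with $\min(n,m)\le4$, every alternating FP path and every regular continuous-time FP path eventually plays one strict Nash equilibrium forever. This holds for all initial weights and all tie-breaking rules.*

*Proof Outline.* Suppose player 1 has four actions and play never settles. Her visits to the middle actions 2 and 3 must then alternate. From each passage between them we select one action of player 2. We show that player 2's payoff against action 2 strictly increases along the selected actions, which is impossible. The details are in Appendix D.

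By Theorem 2(1) and Theorem 3, the games in Theorem 1 are as small as possible. Strengthening single crossing to supermodularity does not move the threshold, as we show in Appendix E.

**Proposition 2.** *There is a nondegenerate, strictly supermodular $5\times5$ game with a regular continuous-time FP path and an alternating FP path whose Nash gaps are bounded away from zero.*

We make no stability claim for this example, and its discrete-time path uses a particular tie-breaking rule.

**Corollary 1.** *Alternating FP always converges to the set of Nash equilibria in nondegenerate $n\times m$ single-crossing games if and only if $\min(n,m)\le4$. The same holds for supermodular games, and in both classes for regular continuous-time FP.*

*Proof.* Theorem 3 gives one direction. For $n,m\ge5$, extend the game of Proposition 2 by copies of the top actions with zero initial weight. Lower the owner's payoffs from these copies by large, well-separated constants. The game remains nondegenerate and supermodular, and the copies are never played. ∎

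## 5 Conclusion

Ordinal complementarities do not guarantee that learning reaches equilibrium. The failure survives perturbations of the payoffs, of the initial conditions and of the learning rule. For alternating FP and regular continuous-time FP, failure is possible exactly when both players have at least five actions.

We have not quantified the failure probabilities in Theorem 2, and Theorem 3 does not cover simultaneous updating. It would also be useful to know which specific demand models exclude cycles such as (2).

## A Proof of Proposition 1

Write $A=A_K$. Its first row is zero, so all scores have first coordinate zero.

**Step 1: the half-cycle map.** Let $V$ be the space of pairs $(S,R)\in\mathbb R^5\times\mathbb R^5$ with $S_1=R_1=0$ and $S_2=S_4$. These represent the scores of players 1 and 2 when play enters $(4,3)$. Define the linear functionals

$$\alpha(S)=2S_4-S_2,\quad\beta(S)=-S_4-S_5,\quad\gamma(S)=\frac{2S_5-S_3}{3},\quad\ell(S)=S_2-S_4,$$

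and let $d=(\alpha,\beta,\gamma)$. Note that $d(M)=0$, and that $\alpha(S)=S_4$ on $V$.

Run the first five profiles of (2) formally, ending each stage when the switching player is indifferent between her old and new action. Step 3 verifies that these actions are best responses.

Player 1's score always has the form $S+uM$. The parameter $u$ grows at rate 1 in stages 1–2 and at rate 31 afterwards. Her three switches occur at $u=\alpha$, $\alpha+\beta$ and $\alpha+\beta+3\gamma$.

Player 2's advantage for action 3 over action 2 grows at rate $124K$ in stage 1 and falls at rate $620K$ in stage 2. The first four durations are therefore

$$\tau_1=\alpha,\qquad\tau_2=\frac{\alpha}{5}+\frac{R_3-R_2}{620K},\qquad\tau_3=\frac{\beta-\tau_2}{31},\qquad\tau_4=\frac{3\gamma}{31}.$$

After stage 4, player 2's score is

$$\begin{aligned}\widetilde R&=R+K\tau_1H+31K(\tau_2+\tau_3)L+\tfrac{31K}{3}\tau_4G\\&=R+\tfrac{3}{62}(R_3-R_2)L+K\Psi,\end{aligned}$$

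where $\Psi=\alpha(H+6L)+\beta L+\gamma G$. The fifth stage lasts $\tau_5=\ell(\widetilde R)$. Exchanging the players at its end gives a linear map of $V$ into itself:

$$T_K(S,R)=\Big(\widetilde R+\tau_5M,\ \ S+(\alpha+\beta+3\gamma+31\tau_5)M\Big).$$

By symmetry, the full cycle acts on scores by $T_K^2$.

**Step 2: the spectrum.** As $K\to\infty$, the map $T_K/K$ converges to

$$T_\infty(S,R)=\big(\Psi+\ell(\Psi)M,\ 31\ell(\Psi)M\big).$$

This map factors through $d(S)\in\mathbb R^3$. Since $d(M)=0$, its nonzero eigenvalues, with multiplicities, are those of

$$P=\big[\,d(H+6L)\ \big|\ d(L)\ \big|\ d(G)\,\big]=\begin{pmatrix}-98&-44&143\\94&52&-145\\-34&-12&47\end{pmatrix}.$$

Every row of $P$ sums to 1, so 1 is an eigenvalue. Twice the first row plus the second equals three times the third, so 0 is an eigenvalue. The trace is 1, so the spectrum is $1,0,0$. The eigenvector of $T_\infty$ for the eigenvalue 1 is

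$$S^*=(0,1,-7,1,-2),\qquad R^*=31M,\qquad\text{with }d(S^*)=(1,1,1).$$

Spectra, and eigenvectors of simple eigenvalues, depend continuously on the matrix. Hence $T_K$ has a simple real eigenvalue $\mu=K(1+o(1))$ with an eigenvector $(S^K,R^K)\to(S^*,R^*)$. All its other eigenvalues are $o(K)$.

**Step 3: best responses.** Start from $(S^K,R^K)$. The table gives the durations and the scores at the end of each stage. Entries with a factor $K$ have error $o(K)$, and the others have error $o(1)$. Maximal coordinates are in bold.

| Stage | Duration | Score of player 1 | Score of player 2 |
|---|---|---|---|
| start | | (0, **1**, −7, **1**, −2) | 31(0, −2, **2**, −1, 1) |
| (4,3) | 1 | (**0**, −1, −5, **0**, −1) | K(0, 16, **140**, 91, 127) |
| (1,3) | 1/5 | (**0**, −1.4, −4.6, −0.2, −0.8) | K(0, **3.6**, **3.6**, −51.6, −52.8) |
| (1,2) | 4/155 | (**0**, −3, −3, −1, **0**) | K(0, **2**, −14, −70, −76) |
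| (5,2) | 3/31 | (0, −9, **3**, −4, **3**) | K(0, **3**, −9, 2, −3) |
| (3,2) | K | 31K(0, −2, **2**, −1, 1) | K(0, **1**, −7, **1**, −2) |

The bold ties are exact for finite $K$, by the definitions of $V$ and of the durations. For large $K$, all durations are positive and every non-bold coordinate is strictly below the maximum. Scores are affine in time within a stage. The prescribed actions are therefore the unique best responses in the interior of each stage.

Fix such a $K$, large enough that $\mu>1$ strictly exceeds the moduli of the other eigenvalues. Every later half-cycle is a scaled copy of the first, with the players exchanged each time.

**Step 4: from scores to beliefs.** Let $J(X,Y)=(AY,AX)$. Let $W^{\rm lap}\in\mathbb R^{10}$ record the time each player spends on each action during the first ten stages. All its entries are positive, and $JW^{\rm lap}=(\mu^2-1)(S^K,R^K)$.

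The initial weights $W^*=W^{\rm lap}/(\mu^2-1)$ thus have scores $(S^K,R^K)$, and one lap takes them to $\mu^2W^*$. The beliefs trace a closed polygon $\Gamma$.

Every point of $\Gamma$ is completely mixed and gives each player at most two pure best responses, so it is not an equilibrium. A best response to such a point is either a profile of (2) or a proper mixture of two consecutive profiles. In the first case, the next switch is a profitable deviation. In the second, the mixing player gains by moving all her mass to the later action. This proves part 1.

**Step 5: stability.** Let $\Sigma$ be the linear space of pairs $(X,Y)$ with equal coordinate sums and $J(X,Y)\in V$. Adding the ten formal durations to the weights defines a linear map $\Phi:\Sigma\to\Sigma$. It satisfies $J\Phi=T_K^2J$ and fixes $\Sigma\cap\ker J$ pointwise. Its spectrum, with multiplicities, therefore consists of copies of 1 and part of the spectrum of $T_K^2$. So $\mu^2$, with eigenvector $W^*$, is simple and strictly dominant.

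Normalize $\Phi$ to unit mass to obtain a return map on beliefs. At its fixed point $z^*\in\Gamma$, the derivative is conjugate to the map induced by $\mu^{-2}\Phi$ on $\Sigma/\mathbb RW^*$. This has spectral radius below 1. The return map is thus a contraction near $z^*$ in a suitable norm.

It remains to check that this return map describes every nearby $0$-myopic path. Near an interior point of a stage, both best responses are unique. Near a switch, one player has a unique best response and the other has only two candidates. The score difference between these candidates moves at a constant, strictly positive rate in favor of the later one. Every nearby path therefore crosses the switching hyperplane immediately and follows (2), with switching points that depend continuously on the starting point.

By compactness of $\Gamma$, paths starting sufficiently close to it remain close and reach any prescribed neighborhood of $z^*$ in $\Sigma$ within two laps. Each lap multiplies time by a bounded factor. The contraction then keeps these paths close to $\Gamma$ and makes them converge to it uniformly. This proves part 2. ∎

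## B Proof of Theorem 1

**Step 1: trapping in the game $(A_K,A_K)$.** By Proposition 1(1) and compactness, there are $\rho,c,\epsilon_1>0$ such that every $z$ within distance $\rho$ of $\Gamma$ satisfies

$$N(z)\ge2c,\qquad\text{and}\qquad g(\sigma,z)\le\epsilon_1\ \Rightarrow\ N(\sigma)\ge2c.\tag{3}$$

Take $r$ and $\Lambda$ from Proposition 1(2). We claim that the following holds for some $\epsilon_2>0$. If a path on $[1,\Lambda]$ starts within $r$ of $\Gamma$ and has $\int_1^\Lambda g\le\epsilon_2\Lambda$, then it stays within $\rho$ of $\Gamma$ and ends within $r$ of it.

Otherwise, there are violating paths $(\sigma^k,z^k)$ whose gap integrals tend to zero. Along a subsequence, the initial beliefs converge and $\sigma^k$ converges weak-$*$ to a $\mathcal Z$-valued function $\sigma$. The beliefs are uniformly Lipschitz, so they converge uniformly to the corresponding belief path $z$.

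Since $g$ is continuous, and affine in its first argument, $\int_1^\Lambda g(\sigma,z)=0$. By Proposition 1(2), $z$ stays within $\rho/2$ of $\Gamma$ and ends within $r/2$. This contradicts the choice of the $z^k$ and proves the claim.

Let $O$ be the open $r$-neighborhood of $\Gamma$. Given an $\epsilon_2$-myopic path with $z_0\in O$, rescale each interval $[\Lambda^kt_0,\Lambda^{k+1}t_0]$ to $[1,\Lambda]$. The rescaled gap integral is at most $\epsilon_2\Lambda$. By induction on $k$, the path stays within $\rho$ of $\Gamma$ forever.

**Step 2: nearby games.** Set $\epsilon=\frac12\min(\epsilon_1,\epsilon_2,c)$. Consider a game whose payoffs are within $\epsilon/4$ of $(A_K,A_K)$. By Property 2, its gap function differs from that of $(A_K,A_K)$ by at most $\epsilon$. Its $\epsilon$-myopic paths are thus $2\epsilon$-myopic in $(A_K,A_K)$. Step 1 and (3) give part 2 of the theorem for this game.

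**Step 3: the utility function.** Recall that $A_K=D\operatorname{diag}(w)$. Choose $\theta_j$ with $\psi'(\theta_j)=w_j$, and set

$$\pi_{ij}=\theta_j+\delta D_{ij}+\delta^2ij.$$

By (1), $\pi$ is strictly supermodular for $\delta>0$. For small $\delta$, it is nondegenerate and its entries lie in the domain of $\psi$. Moreover,

$$\frac{\psi(\pi_{ij})-\psi(\theta_j)}{\delta}\longrightarrow w_jD_{ij}=(A_K)_{ij}\qquad\text{as }\delta\to0.$$

Fix $\delta$ so that every error is below $\epsilon/8$. All pairs of matrices sufficiently close to $(\pi,\pi)$ are nondegenerate and strictly supermodular, and have errors below $\epsilon/4$. Their images under $\psi$ form an open set $\mathcal U$. By Property 2 and Step 2, the theorem holds with the constants $\delta\epsilon$ and $\delta c$. ∎

## C Proof of Theorem 2

Continuous-time FP is covered directly by Theorem 1. In discrete time, let $\sigma_k$ be the mixed actions in round $k$. Let $\hat\sigma_k$ be what is added to the weights, which is either $\sigma_k$ or a sample from it. Consider the conditions

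$$g(\sigma_k,z(t_k))\le\frac\epsilon3,\qquad\sum_{l\le k}\big[g(\hat\sigma_l,z(t_l))-g(\sigma_l,z(t_l))\big]\le\frac{\epsilon t_k}{3}\qquad\text{for all }k.\tag{4}$$

Beliefs move by $O(1/t_0)$ within a round, and an incomplete round adds $O(1)$ to the gap integral. For large $t_0$, (4) therefore makes the path $\epsilon$-myopic. The empirical frequencies differ from $z(t)$ by $o(1)$. By Theorem 1, a run with $z_0\in O$ that satisfies (4) fails.

We use the Hájek–Rényi inequality for martingales (Chow, 1960). If $\xi_k$ are square-integrable martingale differences and $t_k>0$ is nondecreasing, then

$$\Pr\Big(\sup_k\frac{|\xi_1+\dots+\xi_k|}{t_k}>a\Big)\le\frac1{a^2}\sum_k\frac{\mathbb E\xi_k^2}{t_k^2}.\tag{5}$$

Without sampling, the second condition in (4) is trivial. With sampling, (5) shows that it holds with probability $1-O(1/t_0)$. It remains to check the first condition.

**Part 1.** Each action is a best response to a belief within $O(1/t_0)$ of $z(t_k)$.

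**Part 2.** Suppose a player's internal score differs from her true score by at most $e_k$ in each coordinate, up to a common additive constant. By the definition of FTRL, her contribution to $g(\sigma_k,z(t_k))$ is at most

$$\frac{2e_k}{t_k}+\frac{\max h-\min h}{\eta_kt_k}.\tag{6}$$

Fix $z_0=(x_0,y_0)\in O$, and take any initial scores within distance 1 of $(t_0Ay_0,\,t_0Bx_0)$. Then $e_k=O(1)$, with or without optimism. Since $k\eta_k\to\infty$, we have $\inf_k\eta_kt_k\to\infty$ as $t_0\to\infty$. So (6) is uniformly small for large $t_0$.

**Part 3.** Every finite history has positive probability. For a large integer $t_0$, condition on a history of length $t_0$ whose frequencies lie in $O$, and start the path there. Now (6) applies with $e_k=0$ and learning rate $\eta_{t_0+k}$. For Hedge it is uniformly small when $t_0$ is large. For logit FP it equals $\nu\log5$.

**Part 4.** We need a history that also places the *estimated* scores correctly. We obtain it by always drawing the action that is furthest behind, and then examining the last draw of each action. This device is familiar from adaptive sampling (Carpentier et al., 2011; Shekhar et al., 2021).

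Let all payoffs lie in $[a_-,a_+]$, with $a_->0$. Fix $z_0\in O$, and assign the players the target scores $t_0Ay_0$ and $t_0Bx_0$. Call an action's estimated score minus its target its *residual*. Consider the history of length

$$k_0=5\lceil a_+t_0/a_-\rceil+5$$

in which each player always draws an action of smallest residual. This history has positive probability.

Each draw raises a residual by between $a_-$ and $5a_+k_0^b$. An action that has never been drawn has a negative residual. An action drawn more than $a_+t_0/a_-$ times has a positive residual. Hence every action is drawn within these $k_0$ rounds.

At its last draw, an action had the smallest residual, and the smallest residual never decreases. A player's final residuals therefore differ by at most $5a_+k_0^b=O(t_0^b)$. So her estimated scores equal her targets up to a common constant and an error $o(t_0)$.

Condition on this history and start a path with mass $t_0$ and belief $z_0$. The later increments of the estimation error are martingale differences. Their second moments are $O((k_0+k)^b)=O(t_k^b)$. By (5), for any fixed $a>0$, we have $e_k\le at_k$ for all $k$ with probability $1-O(t_0^{b-1})$. Uniform exploration adds $O(t_0^{-b})$ to (6). For small $a$ and large $t_0$, (4) thus holds with positive conditional probability. ∎

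## D Proof of Theorem 3

Assume $n\le4$. If $n<4$, add dominated copies of player 1's top action, so that $n=4$. Call player 1's actions *rows* and player 2's actions *columns*. Write $i'\succ_ji$ if $A_{i'j}>A_{ij}$, and $j'\succ^ij$ if $B_{j'i}>B_{ji}$.

By single crossing, a preference for the higher of two actions persists when the opponent's action rises. A preference for the lower one persists when the opponent's action falls. Reversing both orders preserves these statements.

List the profiles of the path in order. For alternating FP with actions $a_1,b_1,a_2,b_2,\dots$, the list is $(a_1,b_1),(a_2,b_1),(a_2,b_2),\dots$. Delete consecutive repetitions. This gives a sequence $(i_k,j_k)$ in which exactly one coordinate changes at each step.

**Lemma 1.** *Let $k<l$. If $i_k\ne i_l$, then $i_l\succ_{j_r}i_k$ for some $r\in[k,l]$. If $j_k\ne j_l$, then $j_l\succ^{i_r}j_k$ for some $r\in[k,l]$.*

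*Proof.* Consider alternating FP and rounds $s<t$ with $a_s\ne a_t$. Adding the two best-response inequalities gives

$$\sum_{r=s}^{t-1}\big(A_{a_tb_r}-A_{a_sb_r}\big)\ge0.$$

No term is zero, so some term is positive. The columns $b_s,\dots,b_{t-1}$ all appear in the list from $(a_s,b_s)$ to $(a_t,b_{t-1})$, which proves the first claim. For player 2, the corresponding sum runs over the rows $a_{s+1},\dots,a_t$.

In continuous time, replace the sum by an integral between interior times of stages $k$ and $l$. ∎

In particular, every step is a strict improvement for the player who moves.

If the sequence is finite, its last profile is played forever. The beliefs converge to that profile, so it is a Nash equilibrium, and it is strict by nondegeneracy. We assume from now on that the sequence is infinite and derive a contradiction.

Discard an initial segment so that every remaining column occurs infinitely often. A *run* is a maximal block of profiles with the same row. Runs are finite, since each step within one improves player 2's payoff. Call rows 2 and 3 *middle*, and rows 1 and 4 *extreme*. A *passage* extends from the last profile of a middle run to the first profile of the next middle run.

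**Lemma 2.** *Middle runs occur infinitely often and alternate between rows 2 and 3. A passage from row $a$ to row $b$ contains at most two extreme runs. Each of its profiles $(e,j)$ with $e$ extreme satisfies $b\succ_je\succ_ja$.*

*Proof.* The column cannot rise during a run of row 1. If it rose from $j$ to $j'$, then $j'$ would beat $j$ against row 1, and hence against every row. By Lemma 1, $j$ could never return. Similarly, the column cannot fall during a run of row 4.

Suppose a run of row 1 is preceded by row $a'$ and followed by row $b'$. Row 1 beats $a'$ at the run's first column, which is its highest. Row $b'$ beats 1 at its last column, which is its lowest. By single crossing, $b'\succ_j1\succ_ja'$ throughout the run. Symmetrically, $b'\succ_j4\succ_ja'$ throughout a run of row 4.

In both cases $a'\ne b'$. The row patterns $1,4,1$ and $4,1,4$ are therefore impossible. So middle runs recur, and a passage contains at most two extreme runs. The lemma follows for passages with at most one.

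For the pattern $a,1,4,b$, let $j^*$ be the column at the switch from 1 to 4. At that column the ranking is $b\succ4\succ1\succ a$, so $a\ne b$. Also, $j^*$ is the lowest column of the passage. Hence $b\succ_j1$ and $4\succ_ja$ throughout the passage. We already know that $1\succ_ja$ on the run of row 1 and $b\succ_j4$ on the run of row 4, which gives the claim. The pattern $a,4,1,b$ is symmetric. ∎

Call a column $j$ *upper* if $3\succ_j2$, and *lower* otherwise. Every upper column exceeds every lower column. By Lemmas 1 and 2, a *rising* passage, from 2 to 3, uses only upper columns. A *falling* passage, from 3 to 2, uses only lower columns.

Row 4 cannot occur in both kinds of passage. A rising passage would give $3\succ_j4$ at an upper column, and a falling passage would give $4\succ_{j'}3$ at a lower column. This contradicts single crossing. The same holds for row 1 by symmetry.

In each passage, mark a row switch that has at most one of the passage's extreme runs on each side. Call the column at this switch the *pivot* of the passage.

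**Lemma 3.** *If $v$ is the pivot of a falling passage and $u$ is the next pivot, then $u\succ^2v$. If $u$ is the pivot of a rising passage and $v$ is the next pivot, then $v\succ^3u$.*

*Proof.* The second claim follows from the first by reversing both orders. For the first, note that $v<u$. Let $k$ index the profile just after the first marked switch, and let $l$ index the profile just before the second. Thus $j_k=v$ and $j_l=u$.

The segment $[k,l]$ consists of one run of row 2, with at most one extreme run on each side. These two extreme runs cannot both have row 4. Lemma 1 and single crossing give two facts, for any $r<s$:

**(a)** If $j_r<j_s$ and all rows in $[r,s]$ are at most 2, then $j_s\succ^2j_r$.

**(b)** If $j_r>j_s$ and all rows in $[r,s]$ are at least 2, then $j_s\succ^2j_r$.

*Case 1: the segment avoids row 4.* Apply (a) to $[k,l]$.

*Case 2: the segment ends with a run of row 4.* By Lemma 2, $3\succ_j4$ throughout this run, including at $j=u$. Apply Lemma 1 from the first profile of the falling passage, whose row is 3, to profile $l$. It gives an index $r$ with $4\succ_{j_r}3$, and single crossing forces $j_r>u$.

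The column $j_r$ is thus upper, so $r$ is not in the falling passage. It is not in the run of row 4 either, so it lies in the run of row 2. Fact (a) on $[k,r]$ gives $j_r\succ^2v$. Fact (b) on $[r,l]$ gives $u\succ^2j_r$.

*Case 3: the segment begins with a run of row 4.* By Lemma 2, $4\succ_j3$ throughout this run, including at $j=v$. Apply Lemma 1 from profile $k$ to the last profile of the rising passage, whose row is 3. It gives an index $r$ with $3\succ_{j_r}4$, and single crossing forces $j_r<v$.

The column $j_r$ is thus lower, so $r$ is not in the rising passage. It is not in the run of row 4 either, so it lies in the run of row 2. Fact (b) on $[k,r]$ gives $j_r\succ^2v$. Fact (a) on $[r,l]$ gives $u\succ^2j_r$. ∎

In the second claim of Lemma 3 we have $v<u$, so $v\succ^3u$ implies $v\succ^2u$. Every pivot therefore beats the preceding pivot against row 2. There are infinitely many passages and only finitely many columns, which is the required contradiction. ∎

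## E Proof of Proposition 2

Let

$$A=B=\begin{pmatrix}0&0&0&0&0\\-12&-11&-10&57&58\\-251&6&8&76&78\\-265&-7&-3&66&246\\-400&2&7&77&258\end{pmatrix}.$$

Every column has distinct entries. The differences of consecutive rows are

$$(-12,-11,-10,57,58),\quad(-239,17,18,19,20),\quad(-14,-13,-11,-10,168),\quad(-135,9,10,11,12).$$

Each is strictly increasing, so the game is strictly supermodular.

Start at $t_0=25$ with $X=(1,14,8,1,1)$ and $Y=(2,7,12,2,2)$. The first five profiles of (2) give the following exact scores.

| Profile just played | Time | $AY$ | $AX$ |
|---|---|---|---|
| start | 25 | (0, **9**, −56, **9**, −32) | (0, −131, **51**, −75, 19) |
| (4,3) | 28 | (**0**, −21, −32, **0**, −11) | (0, 40, **279**, 123, 250) |
| (1,3) | 29 | (**0**, −31, −24, −3, −4) | (0, **28**, **28**, −142, −150) |
| (1,2) | 31 | (**0**, −53, −12, −17, **0**) | (0, **4**, −474, −672, −950) |
| (5,2) | 34 | (0, −86, **6**, −38, **6**) | (0, **178**, −240, 66, −176) |
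| (3,2) | 50 | (0, −262, **102**, −150, 38) | (0, **18**, −112, **18**, −64) |

Each prescribed action is a best response at both ends of its stage, and hence throughout the stage. Moreover,

$$X(50)=(4,14,24,4,4)=2Y(25),\qquad Y(50)=(2,28,16,2,2)=2X(25).$$

The construction therefore repeats forever, each time with the players exchanged and the durations doubled. This is a regular continuous-time FP path. Its beliefs lie on a compact polygon of completely mixed pairs, at which each player has at most two pure best responses. Its Nash gap is thus bounded away from zero.

All switching times are integers. The actions on each unit interval $[t,t+1]$ are best responses at both of its endpoints. In particular, player 1 responds optimally to $Y(t)$ and player 2 to $X(t+1)$. The same schedule is therefore an alternating FP path. ∎
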